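# A Local Shapley–Folkman Principle and Linear Prices near Pareto Optima of Nonconvex Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized second welfare theorems for nonconvex economies give marginal prices, which satisfy first-order conditions but need not make any firm maximize its profit, even locally. We show that with $d$ commodities and arbitrary closed preference and production sets, this defect can be confined to $d-1$ agents. Under boundedness and qualification conditions, the welfare levels of any Pareto optimum are reached, with arbitrarily small excess demand, by plans that are exact local optima at one common linear price for all but at most $d-1$ agents. The number $d-1$ is sharp. If one consumer has an open cone of desirable directions, optimality within any prescribed radius $r$ costs an excess demand of order $r$, uniformly in the number of agents and in the size of the nonconvexities. In semialgebraic economies, local optimization by all but $d-1$ agents holds generically at the optimum itself. In Banach commodity spaces, a counterpart with approximate optimization holds, under the cone condition, exactly when the space has nontrivial Rademacher type.

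**Key words:** Pareto optimality, Second welfare theorem, Linear prices, Extremal principle, Shapley–Folkman theorem, Obstacle problem

## 1. Introduction

This paper asks how many agents of a nonconvex economy cannot be guided to a Pareto optimum by an ordinary linear price.

In a convex economy the answer is none. By the second welfare theorem of Arrow and Debreu, a Pareto optimum admits a nonzero price at which consumers minimize expenditure and firms maximize profit; see Debreu (1959). Two separate theories have grown out of attempts to remove convexity from this result.

The first keeps the optimum and gives up *optimization*. Starting with Guesnerie (1975), it produces *marginal prices* belonging to suitable normal cones; see Bonnisseau and Cornet (1988) and Khan (1999). Malcolm and Mordukhovich (2001) derived approximate and exact theorems of this kind in Asplund spaces from the *extremal principle*. Later developments include Florenzano, Gourdel and Jofré (2006) and Mordukhovich (2006, Chapter 8). A marginal price may, however, place a firm at a local minimum of profit along its frontier. Optimizing behavior is recovered in this theory by giving each agent a personal *nonlinear* price; see Malcolm and Mordukhovich (2001, Corollary 4.3) and Mordukhovich (2005).

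The second theory keeps optimization and gives up *accuracy*. It convexifies the economy and applies the Shapley–Folkman theorem; see Starr (1969), Aubin and Ekeland (1976), and the second welfare theorems of Anderson (1988). Its errors are governed by the global size of the nonconvexities. They are small per capita in large economies, and under smoothness assumptions they may vanish as the number of agents grows (Dey and Xu, 2026). They cannot be made arbitrarily small in a fixed economy.

We show that optimization and accuracy can be had together, provided that optimization is local and $d-1$ agents are excused from it, where $d$ is the number of commodities. Our main tool, Theorem 3.4, is a separation principle for arbitrary compact sets in $\mathbb R^d$ at a prescribed scale $r$. It gives a single price that is maximized *exactly*, on all but $d-1$ of the sets, within distance $r$ of the chosen points. The aggregate error is at most $8(d-1)r$. For large $r$ this is a statement of Shapley–Folkman type, while for $r\downarrow0$ it yields the common normals of the extremal principle.

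The principle does not follow by applying the Shapley–Folkman theorem to small pieces of the sets, since the resulting maximizers may lie on the artificial boundaries of the pieces. Nor does it follow from second-order necessary conditions. For smooth data these limit the number of agents operating under increasing returns, a classical observation (cf. Ginsberg, 1974). But they do not imply local optimality, and Example 4.5 has arbitrarily many firms, none of which locally maximizes its profit at the optimum.

The new ingredient is a double obstacle construction, Proposition 3.3. It modifies a function so that every strict local minimum of a tilt of the modification is a minimum of the same tilt of the original function on a ball of *fixed* radius. The infinitesimal information supplied by the Crandall–Ishii lemma then becomes exact and survives passage to the limit.

The economic results are as follows.

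- Theorem 4.1 is the approximate second welfare theorem with a linear price. It assumes closed sets, a net demand qualification condition, and either boundedness or local uniqueness of the feasible plans that leave no consumer worse off.
- Corollary 4.2 gives its quantitative form under a cone condition and a boundedness condition.
- Theorem 4.3 removes the approximation for generic optima of semialgebraic economies. Quadratic tariffs of total rank at most $d-1$ then take care of the exceptional agents.
- Theorem 4.6 treats infinite-dimensional spaces, where exact optimization with a bounded number of exceptions is impossible. It identifies the spaces in which approximate optimization survives.

Section 2 describes the model. Section 3 proves the approximate and exact forms of the separation principle. Section 4 contains the welfare theorems and examples showing their sharpness.

We denote by $B$ the closed unit ball of the space in question and equip $\mathbb R^d$ with the Euclidean norm. A semialgebraic set of negative dimension is understood to be empty.

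## 2. The Economic Model and Qualification Conditions

We use the model of Malcolm and Mordukhovich (2001) with closed data. The commodity space $E$ is a Banach space. There are $n$ consumers with closed consumption sets $C_i\subset E$ and $m$ firms with closed production sets $S_j\subset E$. At a consumption plan $x=(x_1,\dots,x_n)$, consumer $i$ has a set $P_i(x)\subset C_i$ of preferred bundles, with $x_i\notin P_i(x)$. Market constraints are given by a closed set $W\subset E$, for instance $W=\{\omega\}$ or $W=\omega-E_+$.

DEFINITION 2.1. An allocation $(x,y)\in\prod_iC_i\times\prod_jS_j$ is *feasible* if $\sum_ix_i-\sum_jy_j\in W$. Let $(\bar x,\bar y)$ be feasible with $\bar x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$.

(i) It is *weak Pareto optimal* if no feasible allocation has $x_i\in P_i(\bar x)$ for all $i$.

(ii) It is *Pareto optimal* if no feasible allocation has $x_i\in\operatorname{cl}P_i(\bar x)$ for all $i$ and $x_i\in P_i(\bar x)$ for some $i$.

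It is convenient to treat the consumers, the firms and the set $W$ alike, as $K:=n+m+1$ *agents*. Given $(\bar x,\bar y)$ as above, put
$$
\Omega_i:=-\operatorname{cl}P_i(\bar x),\qquad \Omega_{n+j}:=S_j,\qquad \Omega_K:=W. \tag{2.1}
$$
A *plan* is a point $a\in\prod_k\Omega_k$, and its *excess demand* is $-\sum_ka_k$. Maximizing $\langle p,\cdot\rangle$ over $\Omega_k$ means minimizing expenditure for a consumer and maximizing profit for a firm.

The given allocation corresponds to the plan $\bar a:=(-\bar x,\bar y,\sum_i\bar x_i-\sum_j\bar y_j)$. This plan belongs to the set
$$
\mathcal A:=\Big\{a\in\prod_k\Omega_k\ \Big|\ \sum_ka_k=0\Big\}
$$
of feasible plans that leave no consumer worse off. If $(\bar x,\bar y)$ is Pareto optimal and preferences come from continuous utilities, all plans in $\mathcal A$ give the same utility levels. The set $\mathcal A$ is bounded whenever the feasible allocations are bounded. The case where $\bar a$ is an isolated point of $\mathcal A$ is known as local *strong* Pareto optimality; see Mordukhovich (2005).

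For $R>0$ we write
$$
\Omega_k^R:=\Omega_k\cap(\bar a_k+RB),\qquad \Sigma_R:=\sum_k\Omega_k^R,\qquad \Sigma:=\sum_k\Omega_k .
$$

DEFINITION 2.2. (i) The *net demand qualification* (NDQ) condition holds with radius $R$ if there are a sequence $e_\nu\to0$ and a consumer $i_0$ such that
$$
e_\nu-\Sigma_R\subset P_{i_0}(\bar x)+\sum_{i\ne i_0}\operatorname{cl}P_i(\bar x)-\sum_jS_j-W\quad\text{for all }\nu. \tag{2.2}
$$
The *net demand weak qualification* (NDWQ) condition is obtained by deleting the closures on the right-hand side.

(ii) Let $\|e\|=1$, $0<\rho\le1$ and $\Gamma:=\bigcup_{t>0}t(e+\rho\operatorname{int}B)$. The *$(e,\rho)$-cone condition* holds if $\operatorname{cl}P_i(\bar x)+\Gamma\subset P_i(\bar x)$ for some consumer $i$.

The conditions in (i) are those of Malcolm and Mordukhovich (2001, Definition 2.3), with the radius made explicit. They are inherited by smaller radii.

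The NDQ condition holds with every radius if one consumer has a desirable direction $e$, that is, $\operatorname{cl}P_i(\bar x)+te\subset P_i(\bar x)$ for all $t>0$. The cone condition holds with $\rho=d^{-1/2}$ if one consumer has a continuous, strictly increasing utility on $\mathbb R^d_+$.

PROPOSITION 2.3. (i) *If $(\bar x,\bar y)$ is Pareto (resp. weak Pareto) optimal and the NDQ (resp. NDWQ) condition holds with radius $R$, then $0\in\Sigma_R\setminus\operatorname{int}\Sigma_R$.*

(ii) *If $(\bar x,\bar y)$ is Pareto optimal and the $(e,\rho)$-cone condition holds, then $\Sigma\cap\Gamma=\emptyset$.*

*Proof.* In (i) we have $0=\sum_k\bar a_k\in\Sigma_R$. By optimality, the right-hand side of the qualification condition does not contain the origin. Hence $e_\nu\notin\Sigma_R$ for all $\nu$.

In (ii), suppose that a plan has $\sum_ka_k=z\in\Gamma$. Giving $z$ to the consumer from the cone condition produces a feasible Pareto improvement, a contradiction. □

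## 3. Local Supports and a Local Shapley–Folkman Principle

In this section $\Omega_1,\dots,\Omega_K$ are subsets of $\mathbb R^d$, not necessarily coming from an economy.

DEFINITION 3.1. Let $a\in\Omega\subset\mathbb R^d$. A vector $p$ *supports $\Omega$ at $a$ within radius $r>0$* if
$$
\langle p,u-a\rangle\le0\quad\text{for all }u\in\Omega\cap(a+rB).
$$
It *supports $\Omega$ locally* at $a$ if this holds for some $r>0$. It belongs to the *Fréchet normal cone* $\hat N(a;\Omega)$ if $\langle p,u-a\rangle\le o(\|u-a\|)$ as $u\to a$ in $\Omega$.

Every local support is a Fréchet normal, and a local support of a convex set is a global one. In general the two notions are far apart. The set $\{(s,t)\mid t\le s^2\}$ has nonzero Fréchet normals along its whole boundary, but it has no nonzero local support.

We need one result from the theory of viscosity solutions. Let $g:\mathbb R^d\to\mathbb R$ be continuous. A pair $(p,X)$, with $X$ a symmetric matrix, is a *subjet* of $g$ at $y$ if
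$$
g(y+h)\ge g(y)+\langle p,h\rangle+\tfrac12\langle Xh,h\rangle+o(\|h\|^2).
$$
It is a *limiting subjet* at $y$ if it is a limit of subjets at points converging to $y$. The following is the Crandall–Ishii lemma, stated for minima; see Crandall, Ishii and Lions (1992, Theorem 3.2).

THEOREM 3.2. *Let $g_1,\dots,g_K$ be continuous on $\mathbb R^d$ and let $\psi$ be of class $C^2$ on $(\mathbb R^d)^K$. Suppose that $y$ minimizes $\sum_kg_k(y_k)+\psi(y)$, and put $A:=\nabla^2\psi(y)$. Then for every $\tau>0$ there are symmetric matrices $X_k$ such that $(-\nabla_{y_k}\psi(y),X_k)$ is a limiting subjet of $g_k$ at $y_k$ and*
$$
\operatorname{diag}(X_1,\dots,X_K)\succeq-A-\tau A^2 .
$$

A limiting subjet $(p,X)$ with $X\succ0$ produces strict local minima of $g-\langle p',\cdot\rangle$ for some vectors $p'$ near $p$. It gives no control of the neighborhoods involved, so it says nothing about $p$ itself. The next proposition removes this obstruction. Its proof applies Perron's method to a convexity constraint with two obstacles; for the one-obstacle description of convex envelopes, see Oberman (2007).

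PROPOSITION 3.3. *Let $f:\mathbb R^d\to\mathbb R$ be Lipschitz with constant $L>0$, let $r>0$, and put $\gamma:=2Lr$. There is an $L$-Lipschitz function $g$ with $f\le g\le f+\gamma$ and the following property. Whenever $g-\langle p,\cdot\rangle$ has a strict local minimum at a point $y$, one has*
$$
g(y)=f(y)+\gamma\quad\text{and}\quad f(y+h)\ge f(y)+\langle p,h\rangle\ \text{ for all }h\in rB. \tag{3.1}
$$
*If $f$ is convex, one can take $g=f+\gamma$.*

*Proof.* Let $\mathcal G$ be the family of $L$-Lipschitz functions $w$ with $f\le w\le f+\gamma$ that are locally convex on the open set $\{w>f\}$. It contains $f$, and it contains $f+\gamma$ if $f$ is convex. Since $w-f$ is $2L$-Lipschitz, every $w\in\mathcal G$ satisfies
$$
w(y)-f(y)\ge2Ls>0\quad\Longrightarrow\quad w\text{ is convex on }y+s\operatorname{int}B. \tag{3.2}
$$
Let $g$ be the pointwise supremum of $\mathcal G$. It is $L$-Lipschitz and lies between $f$ and $f+\gamma$.

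We first show that $g\in\mathcal G$. Suppose that $g(y)-f(y)=6Ls>0$, and put $U:=y+s\operatorname{int}B$. For $u\in U$ we have $g(u)-f(u)>4Ls$. Thus $g(u)$ is the supremum of $w(u)$ over those $w\in\mathcal G$ with $w(u)-f(u)>4Ls$. By (3.2), each such $w$ is convex on $u+2s\operatorname{int}B\supset U$. Hence $g$ coincides on $U$ with the supremum of the members of $\mathcal G$ that are convex on $U$. So $g$ is convex on $U$.

Now let $g-\langle p,\cdot\rangle$ have a strict local minimum at $y$. Then $\|p\|\le L$. Put $\ell(u):=g(y)+\langle p,u-y\rangle$, and suppose that $g(y)<f(y)+\gamma$. Choose a small closed ball $U$ centered at $y$, and then a number $\tau>0$, such that
$$
\ell+\tau<f+\gamma\ \text{ on }U,\qquad \ell+\tau<g\ \text{ on }\operatorname{bd}U .
$$
Define $w:=\max\{g,\ell+\tau\}$ on $U$ and $w:=g$ elsewhere. As $w=g$ near $\operatorname{bd}U$, the function $w$ is $L$-Lipschitz. It also satisfies $f\le w\le f+\gamma$.

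Consider a point $u$ with $w(u)>f(u)$. If $g(u)>f(u)$, then near $u$ the function $w$ is either the convex function $g$ or its maximum with an affine function. If $g(u)=f(u)$, then $w=\ell+\tau$ near $u$. Thus $w\in\mathcal G$, although $w(y)>g(y)$. This contradiction proves that $g(y)=f(y)+\gamma$.

By (3.2), $g$ is then convex on $y+r\operatorname{int}B$. The local inequality $g\ge\ell$ therefore holds on all of $y+rB$. On this ball $f\ge g-\gamma\ge\ell-\gamma$, which is the inequality in (3.1). □

Observe that the set of pairs $(y,p)$ satisfying (3.1) is *closed*. We can now prove the basic result of the paper.

THEOREM 3.4. *Let $\Omega_1,\dots,\Omega_K\subset\mathbb R^d$ be nonempty compact sets, let $v\in\mathbb R^d$, and put $D:=\operatorname{dist}(v,\sum_k\Omega_k)$. Suppose that $0<4dr<D$. Then there are points $a_k\in\Omega_k$, a unit vector $p$, and a set $I$ of at most $d-1$ indices such that*
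$$
p\text{ supports }\Omega_k\text{ at }a_k\text{ within radius }r\quad\text{for all }k\notin I, \tag{3.3}
$$
$$
\Big\|v-Dp-\sum_ka_k\Big\|\le8(d-1)r. \tag{3.4}
$$
*The set $I$ contains no index of a convex set.*

*Proof.* Put $f_k:=2\operatorname{dist}(\cdot,\Omega_k)$ and $\gamma:=4r$. Let $g_k$ be given by Proposition 3.3 with $L=2$, taking $g_k=f_k+\gamma$ when $\Omega_k$ is convex.

Fix $\delta\in(0,D-d\gamma)$. Take a smooth function $\beta\ge0$ with $\beta(0)>0$ that vanishes outside $\delta B$, and set
$$
\varphi(z):=(\|z\|^2+\beta(z))^{1/2},\qquad \chi(z):=(1+\|z\|^2)^{1/2}.
$$
Both functions are smooth, and $\nabla^2\chi\succ0$. We have $\varphi\ge\|\cdot\|$, with equality outside $\delta B$. For $\mu\in[0,1]$ define
$$
\psi_\mu(y):=\varphi\Big(v-\sum_ky_k\Big)-\mu\sum_k\chi(y_k),\qquad \Phi_\mu(y):=\sum_kg_k(y_k)+\psi_\mu(y).
$$
There is a constant $c$ such that $\sum_k\|y_k\|-c\le\Phi_\mu(y)\le\Phi_0(y)$ for all $y$ and $\mu$. Hence each $\Phi_\mu$ has a minimizer $y^\mu$, and these minimizers are bounded uniformly in $\mu$. Write
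$$
z^\mu:=v-\sum_ky^\mu_k,\qquad p_k^\mu:=-\nabla_{y_k}\psi_\mu(y^\mu)=\nabla\varphi(z^\mu)+\mu\nabla\chi(y_k^\mu).
$$

*Step 1: counting the exceptional indices.* Fix $\mu>0$. The matrix $A:=\nabla^2\psi_\mu(y^\mu)$ is negative definite on the subspace
$$
\mathcal H:=\Big\{h\in(\mathbb R^d)^K\ \Big|\ \nabla^2\varphi(z^\mu)\sum_kh_k=0\Big\},
$$
whose codimension is $\operatorname{rank}\nabla^2\varphi(z^\mu)$. For small $\tau>0$ the same is true of $A+\tau A^2$. Theorem 3.2 thus gives limiting subjets $(p_k^\mu,X_k)$ of $g_k$ at $y_k^\mu$ such that $\operatorname{diag}(X_k)$ is positive definite on $\mathcal H$.

In each block $X_k$ that is not positive definite, choose $h_k\ne0$ with $\langle X_kh_k,h_k\rangle\le0$. Placed in their own blocks, these vectors span a subspace on which $\operatorname{diag}(X_k)$ is negative semidefinite. This subspace meets $\mathcal H$ only at the origin. So there are at most $\operatorname{rank}\nabla^2\varphi(z^\mu)$ such blocks.

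If $X_k\succ0$, then $(y_k^\mu,p_k^\mu)$ is a limit of pairs $(y',p')$ such that $g_k-\langle p',\cdot\rangle$ has a strict local minimum at $y'$. By Proposition 3.3 and closedness, $(y_k^\mu,p_k^\mu)$ satisfies (3.1) for $f_k$ and $g_k$.

If $\Omega_k$ is convex, (3.1) holds regardless of $X_k$. Indeed, $g_k=f_k+\gamma$, and minimality in $y_k$ makes $p_k^\mu$ a subgradient of the convex function $f_k$ at $y_k^\mu$.

Consequently, the set $I_\mu$ of indices for which (3.1) fails contains no index of a convex set, and
$$
|I_\mu|\le\operatorname{rank}\nabla^2\varphi(z^\mu)\le d. \tag{3.5}
$$

*Step 2: a common price.* Let $\mu\downarrow0$ along a sequence on which $I_\mu=I$ is constant and $y^\mu\to y$. Then $y$ minimizes $\Phi_0$. Put $z:=v-\sum_ky_k$. All the vectors $p_k^\mu$ converge to the same vector $p:=\nabla\varphi(z)$. By closedness again, for every $k\notin I$ we have
$$
g_k(y_k)=f_k(y_k)+\gamma,\qquad f_k(y_k+h)\ge f_k(y_k)+\langle p,h\rangle\ \text{ for all }h\in rB. \tag{3.6}
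$$
Let $a_k$ be a point of $\Omega_k$ nearest to $y_k$. If $k\notin I$ and $u\in\Omega_k\cap(a_k+rB)$, then
$$
f_k(y_k+u-a_k)\le2\|y_k-a_k\|=f_k(y_k).
$$
Taking $h=u-a_k$ in (3.6) gives $\langle p,u-a_k\rangle\le0$. This is (3.3).

*Step 3: the error.* Put $\sigma:=\sum_k\|y_k-a_k\|$. Evaluating $\Phi_0$ at a point of $\prod_k\Omega_k$ whose sum is nearest to $v$ gives
$$
\Phi_0(y)\le K\gamma+D.
$$
On the other hand, the equalities in (3.6) give
$$
\Phi_0(y)\ge(K-|I|)\gamma+2\sigma+\|z\|.
$$
The number $K$ cancels, and we obtain $2\sigma+\|z\|\le D+|I|\gamma$. Since also $\sigma+\|z\|\ge\|v-\sum_ka_k\|\ge D$, it follows that
$$
\sigma\le|I|\gamma,\qquad \big|\,\|z\|-D\,\big|\le|I|\gamma. \tag{3.7}
$$
By (3.5) and (3.7), $\|z\|\ge D-d\gamma>\delta$. So $\varphi$ coincides with the norm near $z$. Hence $p=z/\|z\|$ is a unit vector, and $\nabla^2\varphi(z^\mu)$ has rank $d-1$ for all small $\mu$ in our sequence. Now (3.5) improves to $|I|\le d-1$. Finally,
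$$
\Big\|v-Dp-\sum_ka_k\Big\|\le\|z-Dp\|+\sigma\le2|I|\gamma\le8(d-1)r. \qquad\square
$$

If $r$ exceeds the diameters of the sets, (3.3) is global support. We then recover, with a larger constant, the usual consequence of the Shapley–Folkman theorem. For smaller $r$, the radius replaces the size of the nonconvexities in the error bound.

We turn to the exact form of the principle. Call $a\in\prod_k\Omega_k$ *locally extremal* if
$$
\sum_ka_k\notin\operatorname{int}\sum_k\big[\Omega_k\cap(a_k+RB)\big]\quad\text{for some }R>0.
$$
Call it *decentralizable* if there are a unit vector $p$ and positive semidefinite quadratic forms $Q_k$ such that
$$
\sum_k\operatorname{rank}Q_k\le d-1,\qquad \langle p,u-a_k\rangle\le Q_k(u-a_k)\ \text{ for all }k\text{ and all }u\in\Omega_k\text{ near }a_k. \tag{3.8}
$$
In this case $Q_k=0$ for all but at most $d-1$ indices, and for those indices $p$ supports $\Omega_k$ locally at $a_k$.

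We use the standard facts on semialgebraic choice, smooth cell decomposition and dimension; see van den Dries (1998). For their use in proving generic optimality conditions, see Drusvyatskiy, Ioffe and Lewis (2016).

THEOREM 3.5. *Let $\Omega_1,\dots,\Omega_K\subset\mathbb R^d$ be closed and semialgebraic. Let $Z$ be the set of sums $\sum_ka_k$ of those locally extremal points $a$ that are not decentralizable. Then $Z$ is semialgebraic and $\dim Z\le d-2$.*

*Proof.* The set $Z$ is semialgebraic by the Tarski–Seidenberg theorem. Suppose that $\dim Z\ge d-1$.

*Step 1: a smooth piece of the frontier.* By semialgebraic choice and cell decomposition, there are a semialgebraic $C^2$ hypersurface $M\subset Z$, a $C^2$ map $a:M\to\prod_k\Omega_k$, and a continuous function $R:M\to(0,\infty)$ with the following properties. Each $a(z)$ has sum $z$, is locally extremal with radius $R(z)$, and is not decentralizable.

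Fix $z_0\in M$, put $R_0:=R(z_0)/2$, and let
$$
\Sigma':=\sum_k\big[\Omega_k\cap(a_k(z_0)+R_0B)\big].
$$
Shrink $M$ around $z_0$ so that $\|a_k(z)-a_k(z_0)\|<R_0/2$ and $R(z)>3R_0/2$ on $M$. Then $M\subset\operatorname{bd}\Sigma'$.

The set $M':=\operatorname{bd}\Sigma'\setminus M$ has dimension at most $d-1$. So $M\cap\operatorname{cl}M'$, being contained in $\operatorname{cl}M'\setminus M'$, has dimension at most $d-2$. Hence $M\setminus\operatorname{cl}M'$ is nonempty and open in $M$. Choose in this set a point $\bar z$ where the rank of the second fundamental form of $M$ is maximal, and thus locally constant.

Near $\bar z$ we have $\operatorname{bd}\Sigma'=M$. Each of the two local sides of $M$ is therefore contained in $\Sigma'$ or disjoint from it. At least one side is disjoint from it, since $\bar z\notin\operatorname{int}\Sigma'$.

Translate the sets so that all $a_k(\bar z)=0$. Choose orthogonal coordinates $(\xi,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $M$ is locally the graph of a $C^2$ function $V$ with $V(0)=0$ and $\nabla V(0)=0$, and $\Sigma'$ lies locally on or above this graph. Then
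$$
\sum_kt_k\ge V\Big(\sum_k\xi_k\Big)\quad\text{for all }(\xi_k,t_k)\in\Omega_k\text{ near }0. \tag{3.9}
$$
Write $a_k(\xi,V(\xi))=(c_k(\xi),b_k(\xi))$, so that $\sum_kc_k(\xi)=\xi$ and $\sum_kb_k=V$. We will show that $a(\bar z)$ satisfies (3.8) with $p=(0,-1)$, which is a contradiction. For $d=1$ this is immediate from (3.9), so let $d\ge2$.

Put $H:=\nabla^2V(0)$ and $Y:=\operatorname{range}H$. The map $\nabla V$ has constant rank near $0$. Locally its image is a manifold with tangent space $Y$ at $0$, and its zero set is a manifold of dimension $\dim\ker H$. At every point $\xi$ of this zero set, $\operatorname{range}\nabla^2V(\xi)=Y$. By symmetry of the Hessian, the tangent space of the zero set at $\xi$ is $Y^\perp=\ker H$. The zero set is thus locally an open piece of $\ker H$, and
$$
\nabla V(\zeta)=0,\quad V(\zeta)=0\qquad\text{for all small }\zeta\in\ker H. \tag{3.10}
$$
This is the classical argument of Hartman and Nirenberg (1959).

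*Step 2: counting negative directions.* By (3.9), for small $\xi$ the function
$$
\xi'\mapsto b_k(\xi')-b_k(\xi)+V(\xi)-V\big(\xi+c_k(\xi')-c_k(\xi)\big)
$$
is nonnegative near $\xi$, and it vanishes at $\xi$. Hence $\nabla b_k(\xi)=c_k'(\xi)^{\top}\nabla V(\xi)$. With $A_k:=c_k'(0)$ we get
$$
\nabla b_k(0)=0,\qquad G_k:=\nabla^2b_k(0)=A_k^{\top}H=HA_k,
$$
where the last equality holds because $G_k$ is symmetric.

Apply (3.9) to the points $(c_k(sh_k),b_k(sh_k))$ and compare terms of order $s^2$. This gives
$$
\sum_k\langle G_kh_k,h_k\rangle\ge\Big\langle H\sum_kA_kh_k,\ \sum_kA_kh_k\Big\rangle .
$$
So the map $h\mapsto\sum_kA_kh_k\in\mathbb R^{d-1}$ is injective on the product of the negative eigenspaces of the matrices $G_k$. These matrices therefore have at most $d-1$ negative eigenvalues in total.

*Step 3: local optimality.* Fix $k$ and drop the index. Apply (3.9) with every other index $l$ placed at $(c_l(h),b_l(h))$. For small $h$ and all $(\xi,t)\in\Omega$ near $0$ we obtain
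$$
t\ge\Theta(\xi,h):=b(h)-V(h)+V\big(h+\xi-c(h)\big). \tag{3.11}
$$
By (3.10), $\Theta$ and $\nabla\Theta$ vanish at $(\zeta,0)$ for small $\zeta\in\ker H$. The quadratic part of $\Theta$ at the origin is
$$
\tfrac12\langle Gh,h\rangle+\langle Hh,w\rangle+\tfrac12\langle Hw,w\rangle,\qquad w:=\xi-Ah. \tag{3.12}
$$
Let $H^+$ be the pseudoinverse of $H$ and let $\Pi_Y$ be the orthogonal projection onto $Y$. The operator $\Lambda:=H^+GH^+=\Pi_YAH^+$ is symmetric on $Y$ and has no more negative eigenvalues than $G$. Let $\Pi_+$ and $\Pi_-$ be the orthogonal projections onto its nonnegative and negative eigenspaces in $Y$.

Fix $\lambda>\|H\|$. For $\zeta\in\ker H$ and $\eta\in Y$ put
$$
\xi:=\zeta+\eta+\lambda\Lambda\Pi_+\eta,\qquad h:=\lambda H^+\Pi_+\eta,\qquad \Psi(\zeta,\eta):=\Theta(\xi,h)+\lambda\|\Pi_-\eta\|^2 .
$$
The map $(\zeta,\eta)\mapsto\xi$ is a linear isomorphism onto $\mathbb R^{d-1}$, and $\Pi_-\xi=\Pi_-\eta$. In (3.12) we now have
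$$
\Pi_Yw=\eta,\qquad Hh=\lambda\Pi_+\eta,\qquad \langle Gh,h\rangle=\lambda^2\langle\Lambda\Pi_+\eta,\Pi_+\eta\rangle\ge0 .
$$
Thus the quadratic part of $\Psi(0,\cdot)$ is at least $(\lambda-\|H\|/2)\|\eta\|^2$. Since $\Psi$ is $C^2$, it is convex in $\eta$ near the origin. Moreover, $\Psi(\zeta,0)=0$ and $\nabla_\eta\Psi(\zeta,0)=0$ for small $\zeta$. Therefore $\Psi\ge0$ near the origin.

By (3.11), $-t\le\lambda\|\Pi_-\xi\|^2$ for all $(\xi,t)\in\Omega$ near $0$. By Step 2, the ranks of these quadratic forms add up to at most $d-1$. This proves (3.8). □

## 4. Second Welfare Theorems with Linear Prices

We return to the economy and to the sets (2.1), and begin with the approximate form of the second welfare theorem. Apart from closedness, no regularity of the individual sets is assumed.

THEOREM 4.1. *Let $E=\mathbb R^d$ and let $(\bar x,\bar y)$ be a Pareto (resp. weak Pareto) optimal allocation. Assume one of the following:*

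(a) *$\mathcal A$ is bounded, and the NDQ (resp. NDWQ) condition holds with every radius;*

(b) *$\bar a$ is an isolated point of $\mathcal A$, and the NDQ (resp. NDWQ) condition holds with some radius.*

*Then there is a plan $\tilde a\in\mathcal A$, equal to $\bar a$ in case* (b), *with the following property. For every $\varepsilon>0$ there are a plan $a$, a price $p$ with $\|p\|=1$, and a set $I$ of at most $d-1$ agents, all with nonconvex sets, such that*
$$
\sum_k\|a_k-\tilde a_k\|\le\varepsilon, \tag{4.1}
$$
$$
p\text{ supports }\Omega_k\text{ locally at }a_k\quad\text{for all }k\notin I, \tag{4.2}
$$
$$
p\in\hat N(a_k;\Omega_k)+\varepsilon B\quad\text{for all }k\in I. \tag{4.3}
$$

*Proof.* Choose a radius $R$ for which the qualification condition holds and every $a\in\mathcal A\cap\prod_k\Omega_k^R$ satisfies $\max_k\|a_k-\bar a_k\|<R$. In case (a) take $R$ large. In case (b) take $R$ so small that this intersection is $\{\bar a\}$.

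By Proposition 2.3(i), there are points $v_\nu\to0$ outside the compact set $\Sigma_R$. Their distances $D_\nu$ to $\Sigma_R$ satisfy $0<D_\nu\le\|v_\nu\|$.

Fix $\nu$ and apply Theorem 3.4 to the sets $\Omega_k^R$ and the point $v_\nu$, with radii $r\downarrow0$. Along a subsequence the exceptional set is a fixed set $I_\nu$, and the plans $a^{\nu,r}$ and prices $p^{\nu,r}$ converge to some $a^\nu$ and $p^\nu$. By (3.4),
$$
v_\nu-\sum_ka_k^\nu=D_\nu p^\nu. \tag{4.4}
$$
For $u\in\Omega_k^R$, the definition of $D_\nu$ and (4.4) give $\|D_\nu p^\nu-(u-a_k^\nu)\|\ge D_\nu$, that is,
$$
2D_\nu\langle p^\nu,u-a_k^\nu\rangle\le\|u-a_k^\nu\|^2. \tag{4.5}
$$
By (4.4), $\|\sum_ka_k^\nu\|\le2\|v_\nu\|$. Hence a subsequence of $a^\nu$ converges to some $\tilde a\in\mathcal A\cap\prod_k\Omega_k^R$.

Given $\varepsilon>0$, fix $\nu$ such that $\sum_k\|a_k^\nu-\tilde a_k\|<\varepsilon$ and $\max_k\|a_k^\nu-\bar a_k\|<R$. Then (4.5) gives $p^\nu\in\hat N(a_k^\nu;\Omega_k)$ for all $k$. Put
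$$
I:=I_\nu,\qquad p:=p^{\nu,r},\qquad a_k:=a_k^{\nu,r}\ \ (k\notin I),\qquad a_k:=a_k^\nu\ \ (k\in I).
$$
For small $r$ in the subsequence, (4.1) and (4.3) hold and all $a_k$ lie in the interiors of the balls $\bar a_k+RB$. So (4.2) follows from (3.3). □

Condition (4.3) is the approximate marginal pricing rule that Malcolm and Mordukhovich (2001, Theorem 4.1) obtain for every agent. In the setting of Theorem 4.1 it is needed for at most $d-1$ agents. Every other firm is at an exact local maximum of profit, and every other consumer is at an exact local minimum of expenditure, at the same linear price. By (4.1), the excess demand has norm at most $\varepsilon$.

Agents with convex sets optimize globally. In particular, if $W=\omega-\mathbb R^d_+$, then $p\ge0$ and the goods disposed of have zero value.

The next result makes the radius of optimization explicit.

COROLLARY 4.2. *Let $E=\mathbb R^d$, let $(\bar x,\bar y)$ be Pareto optimal, and let the $(e,\rho)$-cone condition hold. Assume that for every $c>0$ the set of plans with $\|\sum_ka_k\|\le c$ is bounded. Then for every $r>0$ there are a plan $a$ and a unit price $p$ such that*
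$$
\Big\|\sum_ka_k\Big\|\le\frac{18\,d\,r}{\rho},
$$
*and $p$ supports $\Omega_k$ at $a_k$ within radius $r$ for all agents except at most $d-1$ with nonconvex sets.*

*Proof.* Choose $R$ such that $\max_k\|a_k-\bar a_k\|\le R-r$ for every plan with $\|\sum_ka_k\|\le18dr/\rho$. Put $t:=5dr/\rho$ and $v:=te$. By Proposition 2.3(ii), $D:=\operatorname{dist}(v,\Sigma_R)$ lies in $[5dr,t]$.

Theorem 3.4, applied to the sets $\Omega_k^R$, gives a plan with
$$
\Big\|\sum_ka_k\Big\|\le t+D+8dr\le18dr/\rho.
$$
By the choice of $R$, we have $a_k+rB\subset\bar a_k+RB$. So (3.3) holds for the sets $\Omega_k$ themselves. □

The bound concerns the total excess demand, not the per capita one. It involves neither the number of agents nor the shapes of their sets. The boundedness assumption holds, for example, if the consumption sets are bounded below and the sets $S_j$ and $W$ are bounded above.

For the exact form of the theorem, consider a *semialgebraic economy*. This means that $E=\mathbb R^d$, $W=\omega+W_0$, the closed sets $C_i$, $S_j$ and $W_0$ are semialgebraic, and
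$$
P_i(x)=\{x_i'\in C_i\mid u_i(x_i')>u_i(x_i)\}
$$
for semialgebraic utilities $u_i$. The endowment $\omega$ is a parameter.

THEOREM 4.3. *In a semialgebraic economy, for every $\omega$ outside a semialgebraic set of dimension less than $d$, there is a semialgebraic set $\mathcal Z_\omega\subset\mathbb R^n$ of dimension at most $n-2$ with the following property. Let $(\bar x,\bar y)$ be Pareto (resp. weak Pareto) optimal, let the NDQ (resp. NDWQ) condition hold with some radius, and suppose that $(u_1(\bar x_1),\dots,u_n(\bar x_n))\notin\mathcal Z_\omega$. Then $\bar a$ is decentralizable in the sense of* (3.8). *In particular, one unit price is a Fréchet normal for every agent at $\bar a$, and all but at most $d-1$ agents locally optimize there at that price.*

*Proof.* For $t\in\mathbb R^n$, let $Z_t$ be the set from Theorem 3.5 for the sets $-\operatorname{cl}\{u_i>t_i\}$, $S_j$ and $W_0$. The set
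$$
\mathcal Z:=\{(\omega,t)\mid-\omega\in Z_t\}
$$
is semialgebraic by the Tarski–Seidenberg theorem, and Theorem 3.5 gives $\dim\mathcal Z\le n+d-2$. Hence its fibers $\mathcal Z_\omega$ have dimension at most $n-2$ for all $\omega$ outside a semialgebraic set of dimension at most $d-1$.

Take an allocation as in the statement and put $t_i:=u_i(\bar x_i)$. By Proposition 2.3(i), the point $(\bar a_1,\dots,\bar a_{K-1},\bar a_K-\omega)$ is locally extremal for the above sets. Its sum is $-\omega\notin Z_t$, so it is decentralizable. Translating the last set by $\omega$ gives the claim. □

The set $\mathcal Z_\omega$ is negligible in the utility frontier wherever that frontier has its usual dimension $n-1$. It is empty when $n=1$.

The forms $Q_k$ in (3.8) are quadratic tariffs in the spirit of Arrow and Hurwicz (1960). Every agent locally maximizes $\langle p,u\rangle-Q_k(u-\bar a_k)$ over $\Omega_k$ at $\bar a_k$. The whole economy thus needs only $d-1$ scalar quadratic terms.

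The next two examples show that the restrictions in these theorems are needed. In both, the single consumer has consumption set $E$ and finds the last commodity desirable, so the NDQ condition holds with every radius.

EXAMPLE 4.4. *The number $d-1$ is sharp.* In $\mathbb R^{d-1}\times\mathbb R$, take $W=\{\omega\}$, the utility $u(\xi,t)=t-2\|\xi\|^2$, and $d-1$ firms
$$
S_j:=\{(se_j,t)\mid s\in\mathbb R,\ t\le s^2\},
$$
where $e_j$ are the coordinate vectors of $\mathbb R^{d-1}$. The attainable utility is a strictly concave quadratic function of $(s_1,\dots,s_{d-1})$. So for every $\omega$ the optimum is unique, and $\mathcal A=\{\bar a\}$.

A unit price that is nearly a Fréchet normal for the consumer near the optimum has a positive last coordinate. Such a price locally supports no $S_j$ at any point. Hence $d-1$ cannot be lowered in Theorem 4.1 or in Theorem 4.3.

EXAMPLE 4.5. *The perturbation and the change of plan are needed.* Let $\phi(s):=s^3$ for $s\ge0$ and $\phi(s):=-s^2$ for $s\le0$. In $\mathbb R^3$, take $W=\{0\}$, the utility $u(\xi,s,t)=t-s^2-\xi^2$, and $m\ge3$ firms with the common production set
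$$
S:=\Big\{(\xi,s,t)\ \Big|\ |\xi|\le\kappa,\ \ s\le c,\ \ t\le\frac{\phi(s)}{1+\xi^2}\Big\},\qquad c:=\frac1{2m(m+1)},\quad\kappa\in\{0,1\}.
$$
For a feasible allocation put $\alpha:=\sum_js_j^+\le1/(2m+2)$ and $\beta:=\sum_js_j^-$. Its utility is at most
$$
\alpha^3-\frac{\beta^2}{2m}-(\alpha-\beta)^2\le\alpha^3-\frac{\alpha^2}{2m+1}.
$$
The left-hand side is therefore negative unless all $s_j=0$. So the zero allocation is Pareto optimal and $\mathcal A$ is bounded. As before, the relevant prices near this allocation have a positive last coordinate.

If $\kappa=0$, then $\mathcal A=\{0\}$, but no such price locally supports $S$ at the origin. Thus Theorem 4.1 fails with $\varepsilon=0$, and the genericity in Theorem 4.3 cannot be dropped.

If $\kappa=1$, no such price locally supports $S$ at any point with $|\xi|<1/2$ and $s<c$. Indeed, the function $\phi(s)/(1+\xi^2)$ is strictly convex in $s$ for $s>0$, has an inflection at $s=0$, and is strictly convex in $\xi$ for $s<0$ and $|\xi|<1/2$. Thus one cannot require $\tilde a=\bar a$ in case (a) of Theorem 4.1.

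Finally, let $E$ be infinite-dimensional. Example 4.4 can be placed in a subspace of any finite dimension, with the utility depending on a projection onto that subspace. So no bound on the number of exceptional agents survives for exact optimization. We therefore ask only that agent $k$ gain little within radius $r$ of the optimum:
$$
\langle p,u-\bar a_k\rangle\le\varepsilon r\quad\text{for all }u\in\Omega_k\cap(\bar a_k+rB). \tag{4.6}
$$

Recall that $E$ has *type* $q\in(1,2]$ with constant $T$ if
$$
\mathbb E\Big\|\sum_k\epsilon_kz_k\Big\|\le T\Big(\sum_k\|z_k\|^q\Big)^{1/q}
$$
for all finite families $z_k\in E$, where $\epsilon_k$ are independent random signs. A space has no type $q>1$ if and only if it contains the spaces $\ell_1^m$ almost isometrically; see Maurey and Pisier (1976). The proof of (i) below adapts the random rounding of Cassels (1975).

THEOREM 4.6. (i) *Let $E$ have type $q\in(1,2]$ with constant $T$. Let $(\bar x,\bar y)$ be Pareto optimal and let the $(e,\rho)$-cone condition hold. Then for all $r,\varepsilon>0$ there is $p\in E^*$ with $\|p\|=1$ and $\langle p,e\rangle\ge\rho$ such that* (4.6) *fails for at most $(2T/(\rho\varepsilon))^{q/(q-1)}$ agents.*

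(ii) *Let $E$ have no type $q>1$. Then for every $m$ there is an economy with $m$ firms and a Pareto optimum satisfying an $(e,1/3)$-cone condition such that* (4.6) *with $\varepsilon=1/10$ fails for every firm, every $r>0$, and every $p$ with $\langle p,e\rangle\ge1/3$.*

*Proof.* (i) The set $\mathcal P:=\{p\in E^*\mid\|p\|\le1,\ \langle p,e\rangle\ge\rho\}$ is nonempty, convex and weak-star compact. The function $F(z):=\min_{p\in\mathcal P}\langle p,z\rangle$ is $1$-Lipschitz. By Proposition 2.3(ii), each point of $\Sigma$ can be separated from the open convex cone $\Gamma$ by a unit functional. This shows that $F\le0$ on $\Sigma$.

Put $U_k:=(\Omega_k-\bar a_k)\cap rB$ and $s:=\lceil(2T/(\rho\varepsilon))^{q/(q-1)}\rceil$. Consider the convex set
$$
U:=\Big\{\sum_k\theta_kz_k\ \Big|\ z_k\in\operatorname{co}U_k,\ \ 0\le\theta_k\le1,\ \ \sum_k\theta_k\le s\Big\}.
$$
For $z=\sum_k\theta_kz_k\in U$, choose independent, finitely valued random vectors $\xi_k\in U_k$ with mean $\theta_kz_k$ that are nonzero with probability at most $\theta_k$. Then $\sum_k\xi_k\in\Sigma$. Symmetrization, the type inequality and Jensen's inequality give
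$$
F(z)\le\mathbb E\Big\|z-\sum_k\xi_k\Big\|\le2\,\mathbb E\Big\|\sum_k\epsilon_k\xi_k\Big\|\le2Trs^{1/q}\le\rho\varepsilon rs .
$$
By the minimax theorem, some $p\in\mathcal P$ satisfies $\sup_U\langle p,\cdot\rangle\le\rho\varepsilon rs$. So at most $s-1$ agents have $\sup_{U_k}\langle p,\cdot\rangle>\rho\varepsilon r$. Since $\rho\le\|p\|\le1$, the price $p/\|p\|$ has the required properties.

(ii) Choose $e$ and $e^*$ with $\|e\|=\|e^*\|=\langle e^*,e\rangle=1$. The hyperplane $\ker e^*$ also has no type $q>1$. It therefore contains vectors $z_1,\dots,z_m\in B$ with $\|\sum_js_jz_j\|\ge\frac12\sum_j|s_j|$ for all scalars $s_j$.

Take $W=\{0\}$, the firms $S_j:=\{sz_j+\frac12|s|e\mid s\in\mathbb R\}$, and one consumer with utility $u(\xi+te):=t-\|\xi\|$ for $\xi\in\ker e^*$. Every feasible allocation has utility at most zero, so the zero allocation is Pareto optimal. Its preference set is an open convex cone containing $e+\frac13\operatorname{int}B$, which gives the cone condition.

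The two points $\frac{2r}3(\pm z_j+e/2)$ lie in $S_j\cap rB$. If $\langle p,e\rangle\ge1/3$, one of them has value at least $r/9$. □

Thus a bound that is uniform in the number of agents holds in $L^q$ for $1<q<\infty$, and it fails in the Asplund space $c_0$. The Asplund property governs the existence of approximate marginal prices, whereas Rademacher type governs the number of agents that a linear price can guide.
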